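# A Few Ratings per User Make Inhomogeneous Graph Side Information Tractable

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the completion of a rating matrix whose users fall at random into a fixed number of clusters with well-separated rating vectors. Efficient algorithms are known to reach the information-theoretic limit when the social graph is a homogeneous stochastic block model. We consider a much larger class, in which every pair of users yields an independent observation through its own known channel. No assumption is made on degrees, geometry or expansion. Under the usual condition that each item is rated often enough, we give a polynomial-time algorithm whose probability of exact recovery is within $o(1)$ of the optimum. It needs only a constant number of ratings per user on average if the channels satisfy an informativeness condition. This holds, for instance, when the ratio of intra-cluster to cross-cluster edge probability stays away from one. For completely arbitrary intra-cluster and cross-cluster edge probabilities, $O(\log\log n)$ ratings per user suffice, where $n$ is the number of users. Both results follow from a stronger one: given sufficiently accurate noisy labels, the full posterior distribution of the clusters can be sampled in polynomial time.**

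## I. Introduction

A social graph can reduce the number of ratings that a recommender system needs. Ahn et al. [2] quantified this saving for two clusters of users and a graph drawn from the stochastic block model (SBM). Suh, Jeon and Suh [1] showed that the whole saving is available in polynomial time, whatever the quality of the graph. Their algorithm initializes from the ratings once there are more than $\log\log n$ of them per user, and then refines one user at a time.

This result rests on the homogeneity of the SBM. Social networks have hubs, tight groups, long chains and fragile cuts. On such graphs whole groups of users can be ambiguous together, and single-user refinement is not optimal. For example, if users are tied in couples by noiseless observations, refinement merely follows the partner's current label, whereas the optimal rule pools the ratings of the couple. Maximum likelihood on a general graph is NP-hard in the worst case. It is therefore natural to ask whether the absence of a computational gap in [1] is a property of the SBM or a consequence of having ratings.

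**Contributions:** We show that it is a consequence of having ratings. We allow $K$ clusters with uniformly random labels and a separate known channel for every pair of users. We assume that the rating vectors are separated and that each item has enough ratings for these vectors to be learned.

We then match the optimal probability of exact recovery, up to $o(1)$, in polynomial time (Theorem 2). A *constant* number of ratings per user suffices if the channels are $O(1)$-informative in the sense of Definition 1. The constant does not depend on the degrees or on the shape of the graph. Without that condition, $O(\log\log n)$ ratings per user suffice for all channels that depend only on whether two users share a cluster.

A threshold formula is not available in this generality, and we do not use one. Instead we sample from the posterior distribution in total variation (Theorem 3). This result also applies when exact recovery is impossible.

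**Related works:** The model of [2] has been extended to more clusters [3], general rating levels [4], hierarchies [5] and item graphs [6]. Exact recovery is also understood for general SBMs, without and with vertex data [7, 8]. Belief propagation is optimal for sparse two-community SBMs with noisy labels in several regimes [10]. In all these models, edge probabilities depend only on the labels. Chen et al. [9] treat graphs with spatial structure, and ask about graphs that are far from spatially invariant or have fragile cuts.

The closest sampling results concern Ising models in strong fields. Helmuth et al. [11] assume bounded degree and a field strength that depends on the degree. Bandeira et al. [12] need all small principal submatrices of the interaction matrix to have small norm, which excludes even one strong edge. Samplers for mean-field $\mathbb Z_2$ synchronization appear in [13, 14]. To our knowledge, no earlier sampler covers all graphs with a fixed accuracy of side information. Unlike [11, 12], we rely on the measure being a posterior distribution.

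Several of our tools have precedents. Exchanging clusters between two replicas goes back to [16, 17], and single-cluster moves to [18]. Disagreements between independent samples are used for sampling in [12, 15]. Counting connected sets through percolation probabilities is a classical device [19]. Edge-by-edge sampling appears in [20], and annealing under weak Poincaré inequalities in [21].

**Notation:** We write $H^2(P,Q)=1-\sum_g\sqrt{P(g)Q(g)}$, $d_{\rm TV}$ for total variation distance, and $\|\cdot\|$ for the operator norm. Logarithms are natural. Arithmetic operations have unit cost.

## II. Problem Formulation

**Setting:** There are $n$ users and $m$ items, with $n,m\to\infty$. The parameters $K\ge2$, $\delta>0$ and $\theta\in[0,\frac12)$ are fixed. An unknown set $\mathcal V\subset\{-1,1\}^m$ consists of $K$ vectors at pairwise Hamming distance at least $\delta m$. They are assigned to the clusters in a uniformly random order, as $v_1,\dots,v_K$. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $[K]$. Row $i$ of the rating matrix $M$ is $v_{\sigma_i}$.

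**Problem of interest:** We wish to recover $M$ from two sources. The first is $Y\in\{-1,0,1\}^{n\times m}$. Each entry of $M$ is independently observed with probability $p$, and is then flipped with probability $\theta$. Unobserved entries are $0$. Put $I_r=(\sqrt{1-\theta}-\sqrt\theta)^2$.

The second source is $G=(G_{ij})_{i<j}$, where $G_{ij}$ has law $P_{ij}(\cdot\mid\sigma_i,\sigma_j)$ on a finite alphabet. Given $\sigma$, these observations are independent of each other and of everything else. We set $P_{ji}(\cdot\mid b,k)=P_{ij}(\cdot\mid k,b)$. The estimator knows $K,p,\theta$ and the channels.

We call the model *symmetric* if every $P_{ij}(\cdot\mid k,b)$ depends only on whether $k=b$. An example is a graph with arbitrary edge probabilities $\alpha_{ij}$ within clusters and $\beta_{ij}$ across clusters.

*Definition 1:* Let $w_{ij}$ be the smallest value of $H^2$ between two distinct laws among the $P_{ij}(\cdot\mid k,b)$, with $w_{ij}=0$ if they all coincide. Let
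$$u_{ij}=\sum_g\Big(\max_{k,b}P_{ij}(g\mid k,b)-\min_{k,b}P_{ij}(g\mid k,b)\Big).$$
For $L\ge1$, the model is *$L$-informative* if $u_{ij}\le Lw_{ij}$ for all pairs.

The condition allows a pair to carry very little information, because its edge may be rare. The following models have constant $L$.

- Arbitrary $\alpha_{ij},\beta_{ij}$ that, for each pair, are equal or differ by a factor of at least $r>1$. Here $u_{ij}=2|\alpha_{ij}-\beta_{ij}|$ and $w_{ij}\ge\frac12(\sqrt{\alpha_{ij}}-\sqrt{\beta_{ij}})^2$, so $L=4(\sqrt r+1)/(\sqrt r-1)$ works.
- Edge probabilities $\kappa_{ij}B_{\sigma_i\sigma_j}$, with a fixed matrix $B$ and arbitrary known affinities $\kappa_{ij}$. This includes hierarchical, degree-corrected and geometric models.
- Any fixed channel, possibly noiseless, placed on the edges of an arbitrary graph.

**Performance metric:** Let $P_e=\mathbb P(\hat M\ne M)$. We compare with an *oracle* that is told $\mathcal V$ and has unlimited computing power. Its minimum error probability $P_e^*$ is a lower bound for every estimator.

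## III. Main Results

We first recall the homogeneous case.

*Theorem 1 (Homogeneous SBM [1, 2]):* Consider two equal clusters, edge probabilities $\alpha\geq\beta$, $m=\omega(\log n)$ and $\log m=o(n)$. With $I_s=(\sqrt\alpha-\sqrt\beta)^2$, the threshold for exact recovery is
$$p^*=\frac1{I_r}\max\Big\{\frac{\log n-\frac n2I_s}{\delta m},\ \frac{2\log m}{n}\Big\},$$
and it is attained in polynomial time.

The second term is the cost of learning the rating vectors and does not involve the graph. For $K$ equal clusters it becomes $K\log m/(nI_r)$ [3, 4]. We keep this term as an assumption.

*Theorem 2 (Matching the oracle):* For every $\epsilon>0$ there is a constant $C=C(K,\delta,\theta,\epsilon)$ with the following property. Suppose that
$$p\ge(1+\epsilon)\frac{K\log m}{nI_r}\tag{1}$$
and that one of the following holds:

(a) the model is $L$-informative and $pm\ge C\log(2L)$;

(b) the model is symmetric and $pm\ge C\log\log n$.

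Then Algorithm 1 runs in time polynomial in $n$ and $m$, and
$$P_e\le P_e^*+o(1)$$
uniformly over $\mathcal V$ and the channels. If the model is symmetric, the algorithm also produces a random matrix whose law is within $o(1)$, in expected total variation, of the oracle's posterior law of $M$.

The main work lies in the next theorem, which does not refer to ratings. Suppose that each user has a *hint* $Z_i$ with known law $W(\cdot\mid\sigma_i)$. Given $\sigma$, the hints are independent of each other and of $G$. Put
$$\rho=\max_{k\ne k'}\sum_z\sqrt{W(z\mid k)W(z\mid k')}.$$
Let $\mu$ be the posterior law of $\sigma$ given $(Z,G)$. Let $\hat\mu$ be the law, given $(Z,G)$, of the output of the sampler in Step 2 below.

*Theorem 3 (Posterior sampling):*

(a) Let $n,K\ge2$ be arbitrary. If the model is $L$-informative and $\rho\le1/(32K^5L^2)$, then for every $\eta\in(0,1)$ the sampler runs in time ${\rm poly}(n,K,1/\eta)$ and satisfies $\mathbb E\,d_{\rm TV}(\hat\mu,\mu)\le\eta$.

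(b) If $K$ is fixed, the model is symmetric and $\rho\le(\log n)^{-64}$, the same holds with $\eta=1/n$ for all large $n$.

*Remark 1 (Sample complexity):* Ratings can be discarded, so $P_e^*$ is nonincreasing in $p$. Suppose that $L$ is constant and that some estimator achieves exact recovery from $N$ ratings in expectation. Then Algorithm 1 achieves it from
$$\max\{N,\ (1+\epsilon)Km\log m/I_r,\ O(n)\}$$
ratings. For symmetric models, an entrywise majority over samples also attains the oracle's mean absolute error up to $o(1)$, even when a constant fraction of the users must be misclassified. ■

## IV. Proofs of Theorems 2 and 3

### A. Algorithm Description

**Step 1 (Recovery of rating vectors):** Split the items into two halves by fair coin flips. For each half, compute a best rank-$K$ approximation of the corresponding part of $Y$. Cluster its rows, using as centers the $K$ rows that minimize the $k$-means cost. Use this clustering to estimate the rating vectors on the *other* half by majority vote. Match the two clusterings by largest overlap to obtain $\hat{\mathcal V}$. This step follows [1, 2].

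**Step 2 (Posterior sampling):** Fix an ordering of $\hat{\mathcal V}$, and take row $i$ of $Y$ as the hint $Z_i$. Write $f_{ij}(k,b)=P_{ij}(G_{ij}\mid k,b)$, with largest and smallest values $f_{ij}^{\max}$ and $f_{ij}^{\min}$. Then
$$\mu(x)\propto\prod_iW(Z_i\mid x_i)\prod_{i<j}f_{ij}(x_i,x_j).$$

*Exploration.* A *mark* is a two-element subset of $[K]$. Let $\mathcal A$ be the set of marks. An exploration has parameters $\lambda(i,a,j)\in[0,1]$ and $\gamma\in(0,1)$, and starts from a root user.

Every user $i$ receives a uniform mark $a_i$. Every user other than the root is *available* with probability $\gamma$. Given the marks, each arc $i\to j$ is open with probability $\lambda(i,a_i,j)$. All these choices are made independently. The output is the set $S$ of users reachable from the root along open arcs through available users, together with their marks.

For $S$ containing the root, the probability of the output $(S,a)$ is
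$$\Pi_{\lambda,\gamma}(S,a)=|\mathcal A|^{-|S|}\gamma^{|S|-1}\,{\rm Reach}_\lambda(S,a)\prod_{j\notin S}(1-\gamma r_j).\tag{2}$$
Here $r_j=1-\prod_{i\in S}(1-\lambda(i,a_i,j))$, and ${\rm Reach}_\lambda$ is the probability that the open arcs inside $S$ lead from the root to all of $S$.

For $a=\{k,k'\}$, let $\chi(i,a,j)=1$ if $P_{ij}(\cdot\mid k,b)\ne P_{ij}(\cdot\mid k',b)$ for some $b$, and let $\chi(i,a,j)=0$ otherwise. In case (a) we use
$$\lambda(i,a,j)=\chi(i,a,j)\big(1-(f_{ij}^{\min}/f_{ij}^{\max})^2\big),\qquad\gamma=\frac1{16KL}.$$
In case (b), with $\tau=(\log n)^{-5}$ and $\Delta=(\log n)^{13}$, we use
$$\lambda(i,a,j)=\mathbf 1\{f_{ij}^{\max}>e^\tau f_{ij}^{\min}\},\qquad\gamma=1/\Delta.$$

*Cluster chain.* From a state $x$, run an exploration from a uniform root. Form $x'$ by applying to each $x_i$, $i\in S$, the transposition of the two labels in $a_i$. This is an involution chosen independently of $x$, so the proposal kernel $q(x,x')$ is symmetric. Move to $x'$ with probability $\frac12\min\{1,\mu(x')/\mu(x)\}$. If $\mu(x)=0$, stay at $x$.

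The chain is lazy and reversible. Its Dirichlet form is
$$\mathcal E(h)=\frac14\sum_{x,x'}\min\{\mu(x),\mu(x')\}\,q(x,x')\,(h(x)-h(x'))^2.$$

*Adding the observations.* Order the pairs arbitrarily, and write $f_t(x)$ for the factor of the $t$th pair. Let $\mu_t$ be the posterior given the hints and the first $t$ pairs. Its cluster chain is defined as above, with the later channels replaced by trivial ones. Put
$$R=\lceil K^2n^2/\eta\rceil,\qquad T=\lceil(Kn/\eta)^{18}\rceil.$$

Draw $x$ from the product measure $\mu_0$. For $t=1,\dots,\binom n2$, make up to $R$ trials. In each trial, accept $x$ with probability $f_t(x)/f_t^{\max}$, which ends stage $t$. If $x$ is not accepted, update it by $T$ steps of the chain for $\mu_{t-1}$. Output the final state.

**Step 3 (Selection):** Among the sampled matrices, return the one with the largest posterior probability given $(Y,G)$ and $\mathcal V=\hat{\mathcal V}$. Up to normalization, this probability is a sum of $K!$ explicit products. Ties are broken by a fixed order.

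> **Algorithm 1**
> 1. Compute $\hat{\mathcal V}$ from $Y$ by Step 1.
> 2. For each of the $K!$ orderings of $\hat{\mathcal V}$, run Step 2 independently $n$ times with $\eta=1/n$. Record the resulting rating matrices.
> 3. Return the recorded matrix selected by Step 3.

### B. Proof Outline

The proof uses four lemmas, which are proved in the following subsections. The first two show that the cluster chain mixes on bounded functions.

*Lemma 1:* In case (a) of Theorem 3, there is a random variable $\Gamma=\Gamma(Z,G)$ with $\mathbb E\Gamma\le n^2$ such that ${\rm Var}_\mu(h)\le\sqrt{\Gamma\,\mathcal E(h)}$ for all $h:[K]^n\to[0,1]$.

*Lemma 2:* In case (b), for large $n$, there is $\Gamma'=\Gamma'(Z,G)\ge0$ with $\mathbb E\Gamma'\le n^{-15}$ such that ${\rm Var}_\mu(h)\le8n^{15}\mathcal E(h)+\Gamma'$ for all $h:[K]^n\to[0,1]$.

Let $Q_t$ be the $T$-step kernel of the chain for $\mu_t$, and put
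$$\zeta_t=\sup_{0\le h\le1}\|Q_th-\mu_t(h)\|_{L^1(\mu_t)}.$$

*Lemma 3:* If $\mathbb E\zeta_t\le\eta^2/(4K^2n^4)$ for all $t$, then $\mathbb E\,d_{\rm TV}(\hat\mu,\mu)\le\eta$.

*Lemma 4:* If (1) holds and $pm\ge C_1(K,\delta,\theta,\epsilon)$, then $\hat{\mathcal V}=\mathcal V$ with probability $1-o(1)$.

*Proof of Theorem 3:* Replacing channels by trivial ones preserves the hypotheses, so Lemmas 1 and 2 apply to every $\mu_t$. A lazy reversible kernel has spectrum in $[0,1]$, and $z^{2T}(1-z)\le1/T$ on this interval. Hence $\mathcal E(Q_th)\le1/T$ whenever $0\le h\le1$.

By Jensen's inequality, $\mathbb E\zeta_t\le(n^2/T)^{1/4}$ in case (a), and $\mathbb E\zeta_t\le(8n^{15}/T+n^{-15})^{1/2}$ in case (b). With our choice of $T$, both bounds meet the condition of Lemma 3. ■

*Proof of Theorem 2:* By Lemma 4, the algorithm agrees with probability $1-o(1)$ with the version that is given $\mathcal V$. It suffices to analyze that version.

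Under the true ordering, the rows of $Y$ are hints with
$$\rho\le(1-pI_r)^{\delta m}\le e^{-\delta I_rpm}.$$
Theorem 3 therefore applies when $C$ is large.

Let $M^*$ be the oracle's maximum a posteriori estimate. Let $x^*$ be the labeling that yields $M^*$ under the true ordering, so that $1-P_e^*=\mathbb E\mu(x^*)$. If one of the $n$ runs for this ordering produces $x^*$, the algorithm returns $M^*$. Thus
$$P_e-P_e^*\le\mathbb E\big[\mu(x^*)(1-\hat\mu(x^*))^n\big]\le\frac1n+\max_{0\le z\le1}z(1-z)^n\le\frac2n.$$

In a symmetric model, the joint law of $(M,Y,G)$ is the same for every ordering. A single run with the lexicographic ordering then gives the required sample. ■

*Remark 2 (Technical novelty):* The central point is Lemma 1. In a graph of large degree there are too many connected sets for hints of constant accuracy to rule them all out. However, each outside neighbor of a set also provides evidence against relabeling that set. We show that this evidence dominates the boundary factor in (2) for a suitable auxiliary exploration. The sum over all sets is then a sum of probabilities, and the degrees drop out. ■

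### C. Proof of Lemma 1

**1) A comparison of connectivity probabilities.** Let ${\rm Conn}(b)$ be the probability that a finite set $S$ is connected when its pairs are open independently with probabilities $b_{ij}$. We claim that if $\Lambda\ge1$ and $b_{ij}\le\Lambda\min\{\lambda_{ij},\lambda_{ji}\}$, then for any root
$${\rm Conn}(b)\le\Lambda^{|S|}\,{\rm Reach}_\lambda.\tag{3}$$

Run a breadth-first search that examines only arcs from reached to unreached vertices. It examines each pair in at most one direction, so ${\rm Conn}(b)={\rm Reach}_b$. By monotonicity this is at most ${\rm Reach}_{\lambda'}$, where $\lambda'=\min\{1,\Lambda\lambda\}$. A successful search history contains exactly $|S|-1$ open arcs. Passing from $\lambda'$ to $\lambda$ loses a factor of at most $\Lambda$ on each open arc, and nothing on the closed arcs. This proves (3).

**2) A variance inequality.** For $x,y$ in the support of $\mu$, let $D(x,y)=\{i:x_i\ne y_i\}$ and
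$$A_{ij}=f_{ij}(x_i,x_j)f_{ij}(y_i,y_j),\qquad B_{ij}=f_{ij}(x_i,y_j)f_{ij}(y_i,x_j).$$
Open each pair inside $D(x,y)$ independently with probability $b_{ij}=(1-B_{ij}/A_{ij})_+$. Let $c(x,y)$ be the probability that $D(x,y)$ becomes connected. We claim that
$${\rm Var}_\mu(h)\le\frac12\sum_{x\ne x'}\min\{\mu(x),\mu(x')\}\,c(x,x')\,(h(x)-h(x'))^2.\tag{4}$$

Draw $x,y$ independently from $\mu$, and then draw the open pairs. In the joint weight, an open pair contributes $(A_{ij}-B_{ij})_+$, and a closed pair inside $D$ contributes $\min\{A_{ij},B_{ij}\}$.

Now exchange $x$ and $y$ on one connected component of $D$. This interchanges $A_{ij}$ and $B_{ij}$ on the pairs joining that component to the rest of $D$, all of which are closed. Every other factor is unchanged. The joint weight is therefore invariant.

Condition on the orbit under these exchanges. The state is then a uniform sign vector $\varepsilon$, with one sign per component. Writing $h(x)=\varphi(\varepsilon)$, we have $h(y)=\varphi(-\varepsilon)$. The Poincaré inequality on the cube gives
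$${\rm Var}_\mu(h)=\tfrac12\mathbb E(h(x)-h(y))^2\le2\,\mathbb E\,{\rm Var}(\varphi)\le\tfrac12\sum_{x\ne x'}F(x,x')(h(x)-h(x'))^2.$$
Here $F(x,x')$ is the probability that the first sample is $x$, that $D(x,x')$ is a component, and that $y$ agrees with $x'$ on it.

Clearly $F(x,x')\le\mu(x)c(x,x')$. The exchange shows that $F$ is symmetric, and $c$ is symmetric by definition. This proves (4).

Define
$$\Gamma=\sum_{x\ne x'}\sqrt{\mu(x)\mu(x')}\ \frac{c(x,x')^2}{q(x,x')},$$
omitting terms with zero numerator. For $0\le h\le1$, the Cauchy–Schwarz inequality applied to (4) gives ${\rm Var}_\mu(h)\le\sqrt{\Gamma\,\mathcal E(h)}$. It remains to bound $\mathbb E\Gamma$.

**3) The proposal probability.** Fix $x\ne x'$. Put $S=D(x,x')$ and $a_i=\{x_i,x'_i\}$, and take $\min S$ as the root.

If $\chi(i,a_i,j)=0$, then $A_{ij}=B_{ij}$. Hence $b_{ij}\le\min\{\lambda(i,a_i,j),\lambda(j,a_j,i)\}$, and (3) gives $c(x,x')\le{\rm Reach}_\lambda(S,a)$. Since $q(x,x')\ge\Pi_{\lambda,\gamma}(S,a)/n$ and $\gamma\le\frac12$, formula (2) yields
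$$\frac{c(x,x')}{q(x,x')}\le n\Big(\frac{|\mathcal A|}\gamma\Big)^{|S|}\prod_{j\notin S}(1+2\gamma r_j).\tag{5}$$

**4) Averaging over the data.** By Bayes' rule,
$$\mathbb P(Z,G)\sqrt{\mu(x)\mu(x')}=K^{-n}\sqrt{\mathbb P(Z,G\mid x)\,\mathbb P(Z,G\mid x')}.$$
Insert (5) into $\mathbb E\Gamma$, and fix $S,x_S,x'_S$. The sum over the data and over the common labels outside $S$ factorizes. Hints and pairs that do not meet $S$ contribute $1$. The hints in $S$ contribute at most $\rho^{|S|}$.

Put $\bar w(i,a,j)=\chi(i,a,j)w_{ij}$. Since $f^{\max}\big(1-(f^{\min}/f^{\max})^2\big)\le2(f^{\max}-f^{\min})$, summing over the value of $G_{ij}$ gives
$$\sum_{G_{ij}}f_{ij}^{\max}\,\lambda(i,a,j)\le2\chi(i,a,j)u_{ij}\le2L\,\bar w(i,a,j).\tag{6}$$

*Pairs inside $S$.* These contribute the sum of $c(x,x')\prod_{i<j}\sqrt{A_{ij}}$ over their observations. Expand $c$ over connected configurations. An open pair receives total weight $o_{ij}=\sum_{G_{ij}}\sqrt{A_{ij}}\,b_{ij}$. A closed pair receives at most $1-o_{ij}$, because $\sum_{G_{ij}}\sqrt{A_{ij}}\le1$.

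By (6), $o_{ij}\le2L\min\{\bar w(i,a_i,j),\bar w(j,a_j,i)\}$. By (3), the contribution is at most
$${\rm Conn}(o)\le(2L)^{|S|}\,{\rm Reach}_{\bar w}(S,a).$$

*Pairs between $S$ and a user $j\notin S$.* Together with the label $b$ of $j$, these contribute
$$\Phi_j=\frac1K\sum_b\sum_{(G_{ij})_{i\in S}}(1+2\gamma r_j)\prod_{i\in S}\sqrt{f_{ij}(x_i,b)f_{ij}(x'_i,b)}.$$
Let $\bar r_j=1-\prod_{i\in S}(1-\bar w(i,a_i,j))$. For each $i$ with $\chi(i,a_i,j)=1$, choose a label $b(i)$ at which the two laws differ. By a union bound, the part of $\Phi_j$ without $r_j$ is at most
$$\frac1K\sum_b\prod_{i:\,b(i)=b}(1-w_{ij})\le1-\frac{\bar r_j}K.$$
For the other part, use $r_j\le\min\{1,\sum_i\lambda(i,a_i,j)\}$ and (6). That part is at most
$$2\gamma\min\Big\{1,\ 2L\sum_{i\in S}\bar w(i,a_i,j)\Big\}\le8\gamma L\,\bar r_j,$$
because $\bar r_j\ge\frac12\min\{1,\sum_i\bar w(i,a_i,j)\}$. Our choice of $\gamma$ now gives
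$$\Phi_j\le1-\frac{\bar r_j}{2K}.$$

**5) Summing over all sets.** Apply (2) to an auxiliary exploration with parameters $\bar w$ and $1/(2K)$:
$${\rm Reach}_{\bar w}(S,a)\prod_{j\notin S}\Big(1-\frac{\bar r_j}{2K}\Big)\le(2K|\mathcal A|)^{|S|}\,\Pi_{\bar w,1/(2K)}(S,a).$$
Each $(S,a)$ comes from $2^{|S|}$ choices of $(x_S,x'_S)$, each with prior weight $K^{-|S|}$. Collecting the factors,
$$\mathbb E\Gamma\le n\sum_{S,a}\Big(\frac2K\cdot\rho\cdot\frac{|\mathcal A|}\gamma\cdot2L\cdot2K|\mathcal A|\Big)^{|S|}\,\Pi_{\bar w,1/(2K)}(S,a).$$
Since $|\mathcal A|\le K^2/2$, the quantity in parentheses is at most $32K^5L^2\rho\le1$. For each of the $n$ roots, the exploration probabilities sum to at most one. Thus $\mathbb E\Gamma\le n^2$. ■

### D. Proof of Lemma 2

Many weak observations would open too many pairs in the preceding construction. We control them by their operator norm instead.

Put $\ell=\log n$ and $s=\lceil\ell/\log\ell\rceil$. Write $P^=_{ij},P^{\ne}_{ij}$ for the two laws of $G_{ij}$, and let $\xi_{ij}=\log(P^=_{ij}/P^{\ne}_{ij})(G_{ij})$. Call a pair *strong* if $|\xi_{ij}|>\tau$. Let $\Xi$ be the symmetric matrix with zero diagonal and entries $\xi_{ij}\mathbf 1\{|\xi_{ij}|\le\tau\}$.

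The *blocks* of a set $D\subset[n]$ are its connected components under strong pairs. Call $D$ *good* if:

- each of its users has at most $\Delta$ strong neighbors in $[n]$;
- each of its blocks has at most $s$ users;
- the principal submatrix $\Xi_D$ has norm at most $1/(4s)$.

Let $x,y$ be independent samples from $\mu$. Let $\Gamma'$ be the probability, given the data, that $D=D(x,y)$ is not good.

**1) The variance inequality.** We use the following result of Eldan, Koehler and Zeitouni [22, Theorem 1]. If $\nu(\varepsilon)\propto\exp(\frac12\varepsilon^{\top}J\varepsilon)$ on a cube and $0\preceq J\prec I$, then
$$(1-\|J\|)\,{\rm Var}_\nu(\varphi)\le\sum_{\{\varepsilon,\varepsilon'\}\ \rm adjacent}\frac{\nu(\varepsilon)\nu(\varepsilon')}{\nu(\varepsilon)+\nu(\varepsilon')}(\varphi(\varepsilon)-\varphi(\varepsilon'))^2.$$

Suppose that $D$ is good, and condition on the orbit of $(x,y)$ under exchanges of blocks. Let $d_i=e_{x_i}-e_{y_i}\in\mathbb R^K$ at a reference point of the orbit, where the $e_k$ are the standard basis vectors. Pairs between different blocks are not strong. The block signs therefore have a law of the above form, with
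$$J_{SS'}=\frac12\sum_{i\in S,\,j\in S'}\Xi_{ij}\langle d_i,d_j\rangle.$$
Expanding the inner product in coordinates and using $\|d_i\|^2=2$ gives $\|J\|\le s\|\Xi_D\|\le\frac14$.

Apply the cited inequality to $J+I/4$, which defines the same law. As before, $\frac12\mathbb E(\varphi(\varepsilon)-\varphi(-\varepsilon))^2\le2{\rm Var}_\nu(\varphi)$. We obtain
$${\rm Var}_\mu(h)\le\Gamma'+2\sum_{x,y:\,D\ \rm good}\ \sum_{{\rm blocks}\ S}\min\{\mu(x)\mu(y),\mu(x^S)\mu(y^S)\}\,(h(x)-h(x^S))^2,$$
where the superscript denotes the exchange on $S$.

For fixed $x$ and $x'=x^S$, the map $y\mapsto y^S$ is injective. The minima therefore sum over $y$ to at most $\min\{\mu(x),\mu(x')\}$. By (2), every such move satisfies
$$q(x,x')\ge n^{-1}(K^2\Delta)^{-s}(1-1/\Delta)^{s\Delta}\ge n^{-15}.$$
This proves the inequality in Lemma 2. It remains to bound $\mathbb E\Gamma'$.

Below, *negligible* means of probability $e^{-\Omega(\ell^2)}$. We repeatedly use that $(x,Z,G)$ and $(y,Z,G)$ each have the law of $(\sigma,Z,G)$. Let $\hat\sigma_i$ be the maximum likelihood estimate of $\sigma_i$ from $Z_i$ alone. Given $(\sigma,G)$, these estimates err independently, each with probability at most $K\rho$.

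**2) Users with much graph information are not in $D$.** Call $i$ *mild* if $\sum_jw_{ij}\le\ell^2$. Suppose that $i$ is not mild, and fix $k\ne k'$. Define
$$\psi_j=\frac{P^=_{ij}-P^{\ne}_{ij}}{P^=_{ij}+P^{\ne}_{ij}},\qquad t_j=\frac12\sum_g\frac{(P^=_{ij}(g)-P^{\ne}_{ij}(g))^2}{P^=_{ij}(g)+P^{\ne}_{ij}(g)}\ge w_{ij}.$$
Under the two laws, $\psi_j$ has mean $t_j$ and $-t_j$, respectively, and second moment at most $2t_j$.

Given $\sigma_i$, the variables $\mathbf 1\{\hat\sigma_j=k\}\psi_j(G_{ij})$, $j\ne i$, are independent and bounded by one. For large $n$, their means are at least $t_j/(2K)$ if $\sigma_i=k$, and at most $-t_j/(2K)$ if $\sigma_i=k'$. By Bernstein's inequality, the sign of their sum distinguishes $k$ from $k'$ with negligible error.

If $x_i=k$ and $y_i=k'$, this test is wrong for $x$ or for $y$. Hence, outside a negligible event, all users in $D$ are mild.

**3) Degrees and block sizes.** For $z\ge0$ we have $\min\{|\log z|,1\}\le3|\sqrt z-1|$. Under either law this gives
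$$\mathbb E\min\{\xi_{ij}^2,1\}\le18w_{ij}.\tag{7}$$
Given $\sigma$, a mild user thus has at most $18\ell^{12}$ strong neighbors in expectation. By Chernoff's bound, all mild users have at most $\Delta$ strong neighbors outside a negligible event.

There are then at most $n(s\Delta)^s$ sets of $s$ mild users that are connected by strong pairs. The probability that $\hat\sigma$ differs from $\sigma$ on at least half of some such set is at most
$$n\big(2s\Delta\sqrt{K\rho}\big)^s\le n\,\ell^{-17s}\le n^{-16}.$$
At each user of $D$, $\hat\sigma$ differs from $x$ or from $y$. So a block with at least $s$ users has probability at most $2n^{-16}$, up to negligible terms.

**4) The norm of $\Xi_D$.** In this part, expectations are conditional on $\sigma$. Put $\omega_{ij}=\min\{\tau,36w_{ij}/\tau^2\}$. We claim that
$$|\mathbb E\Xi_{ij}|\le\omega_{ij},\qquad\mathbb E\Xi_{ij}^2\le\tau\omega_{ij}.$$
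The second bound follows from (7). For the first, let $U=\{|\xi_{ij}|\le\tau\}$. Under $P^=_{ij}$,
$$\mathbb E[(e^{-\xi_{ij}}-1)\mathbf 1_U]=P^{\ne}_{ij}(U)-P^=_{ij}(U).$$
By (7), this has absolute value at most $18w_{ij}/\tau^2$. Now use $|e^{-z}-1+z|\le z^2$ for $|z|\le1$. The other law is treated in the same way.

For a mild user $i$, consider $\sum_{j:\,\hat\sigma_j\ne\sigma_j}(\Xi_{ij}^2+\tau\omega_{ij})$. Given $\sigma$, this is a sum of independent terms in $[0,2\tau^2]$, with total mean at most $72K\rho\ell^2/\tau\le\tau^2$. It exceeds $\tau^2\ell^2$ with negligible probability. Applying this to $x$ and to $y$, we may assume that
$$\sum_{j\in D}(\Xi_{ij}^2+\tau\omega_{ij})\le2\tau^2\ell^2\quad\text{for all }i\in D.\tag{8}$$
In particular, $\|(\mathbb E\Xi)_D\|\le2\tau\ell^2$.

The set $D$ depends on $G$, so we need a uniform bound for $\bar\Xi=\Xi-\mathbb E\Xi$. For a centered variable $X$, the inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives $\mathbb E\exp(zX-z^2(X^2+\mathbb EX^2)/2)\le1$. Hence independent centered variables satisfy
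$$\mathbb P\Big(\Big|\sum_eX_e\Big|\ge t,\ \sum_e(X_e^2+\mathbb EX_e^2)\le V\Big)\le2e^{-t^2/(2V)}.$$

Fix nonempty $S,S'\subset[n]$. Write $\mathbf 1_S^{\top}\bar\Xi\,\mathbf 1_{S'}$ as a sum over unordered pairs, with coefficients in $\{0,1,2\}$. Apply the last inequality with
$$t=\tau\ell^2\sqrt{|S||S'|},\qquad V=12\tau^2\ell^2\min\{|S|,|S'|\}.$$
The resulting bound is $2\exp(-\ell^2\max\{|S|,|S'|\}/24)$. Its sum over all $S,S'$ is negligible.

We have $\bar\Xi_{ij}^2+\mathbb E\bar\Xi_{ij}^2\le3(\Xi_{ij}^2+\tau\omega_{ij})$. By (8), the condition involving $V$ therefore holds whenever $S,S'\subset D$. Outside a negligible event,
$$|\mathbf 1_S^{\top}\bar\Xi\,\mathbf 1_{S'}|\le\tau\ell^2\sqrt{|S||S'|}\quad\text{for all }S,S'\subset D.$$

We pass from sets to vectors, in the spirit of [24]. If $z_1\ge\dots\ge z_n\ge z_{n+1}=0$, then
$$\sum_k(z_k-z_{k+1})\sqrt k\le\sum_k\frac{z_k}{\sqrt k}\le\|z\|\sqrt{1+\ell}.$$
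Splitting into positive and negative parts, every unit vector supported on $D$ can thus be written as $\sum_kc_k\mathbf 1_{S_k}$, with $S_k\subset D$ and $\sum_k|c_k|\sqrt{|S_k|}\le\sqrt{2(1+\ell)}$. It follows that
$$\|\Xi_D\|\le2(1+\ell)\tau\ell^2+2\tau\ell^2\le\frac3{\ell^2}\le\frac1{4s}.$$
Adding the failure probabilities gives $\mathbb E\Gamma'\le n^{-15}$. ■

### E. Proof of Lemma 3

Fix the data, and suppose that stage $t$ starts exactly from $\mu_{t-1}$. Put $\phi=f_t/f_t^{\max}$ and $\bar\phi=\mu_{t-1}(\phi)$, so that $\mu_t=\phi\,\mu_{t-1}/\bar\phi$.

Let $h_r$ be the density, relative to $\mu_{t-1}$, of the state after $r$ trials on the event that all of them were rejected. By reversibility,
$$h_0=1,\qquad h_{r+1}=Q_{t-1}((1-\phi)h_r).$$
Thus $0\le h_r\le1$, and $h_r$ is within $\zeta_{t-1}$ in $L^1$ of its mean $c_r$. It follows that $c_{r+1}\le(1-\bar\phi)c_r+\zeta_{t-1}$.

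On acceptance, the output has density $\phi\sum_{r<R}h_r$. This is within $R\zeta_{t-1}$ in $L^1$ of a multiple of $\phi$. The total variation distance of the output from $\mu_t$ is therefore at most
$$c_R+R\zeta_{t-1}\le(1-\bar\phi)^R+2R\zeta_{t-1}.$$

Given the earlier data, the probability of each value of the $t$th observation equals $\mu_{t-1}(f_t)$. Hence
$$\mathbb P(\bar\phi<z)\le z\sum_g\max_{k,b}P_t(g\mid k,b)\le K^2z.$$
Integrating gives $\mathbb E(1-\bar\phi)^R\le K^2/R$.

Each stage is a Markov kernel, so the errors of the stages add. Their expected sum is at most
$$\frac{n^2}2\Big(\frac{K^2}R+2R\max_t\mathbb E\zeta_t\Big)\le\eta.\qquad■$$

### F. Proof of Lemma 4

With probability $1-o(1)$, all clusters have size $(1+o(1))n/K$, and any two rating vectors differ on at least $\delta m/3$ items of each half. Condition on $M$ and on such a split.

Put $M'=p(1-2\theta)M$ and $E=Y-M'$. The entries of $E$ are independent, centered and bounded by $2$, with variance at most $p$. For such a matrix, [23, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation, gives
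$$\|E\|^2\le C_0\big(p(n+m)+\log(n+m)\big)$$
with probability $1-o(1)$, where $C_0$ is universal.

We have $\log(n+m)\le3pn$ for large $n$. If $m\ge\sqrt n$, this follows from (1). Otherwise it follows from $pn\ge n/m\ge\sqrt n$. Since $pn\to\infty$,
$$\frac{\|E\|^2}{p^2nm}\le\frac{4C_0}{pm}+o(1).$$

Restrict the matrices to one half of the items. The rank-$K$ approximation $\hat Y$ satisfies $\|\hat Y-M'\|_F^2\le8K\|E\|^2$. Choosing from each true cluster the row of $\hat Y$ closest to its row of $M'$ gives $k$-means cost at most $4\|\hat Y-M'\|_F^2$. The matrix of assigned centers is therefore within Frobenius distance $3\|\hat Y-M'\|_F$ of $M'$.

Distinct rows of $M'$ have squared distance at least $4p^2(1-2\theta)^2\delta m/3$. Fix a small $\kappa>0$. If $C_1$ is large, all but $\kappa n$ users have an assigned center at less than half this distance from their row of $M'$. Every cluster contains such users, and there are only $K$ centers. These users are therefore clustered correctly, up to relabeling. For small $\kappa$, the two clusterings are also matched correctly.

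The ratings in the other half are independent of this clustering. For $z>0$, put $I(z)=1-(1-\theta)e^{-z}-\theta e^z$, whose supremum is $I_r$. Choose $z$ with $(1+\epsilon)I(z)\ge(1+\epsilon/2)I_r$. By Chernoff's bound, a given majority vote fails with probability at most
$$\exp\big(-pn[(1/K-2\kappa)I(z)-\kappa e^z]\big).$$
For small enough $\kappa$, condition (1) makes this at most $m^{-1-\epsilon/4}$. A union bound over the $Km$ votes completes the proof. ■

## V. Discussion

The switching threshold $\log\log n/m$ of [1] has a meaning well beyond the SBM. Up to a constant factor, and under (1), it suffices for optimal polynomial-time use of every known symmetric graph model. For $O(1)$-informative models, symmetric or not, the order $1/m$ suffices.

We expect that the order $1/m$ cannot be improved for posterior sampling. When $pm\to0$, almost all users have no ratings. Sparse SBMs with five or more clusters have constant $L$, and they are conjectured to have a computationally hard phase that persists when a small fraction of the labels is revealed [25, 26]. We do not prove such a lower bound.

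Three questions remain open. First, we do not know whether a constant number of ratings per user suffices for symmetric models with unbounded $L$. Second, the polynomial in our running time has large degree, and a practical version would need a sharper analysis. Third, our algorithm is given the channels, and it would be useful to know for which structured families they can be learned from the same data.
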